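# A Conservation Law for Scale Invariant Learning Rates: how balancing at every step prevents convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chizat and Netrapalli proposed giving each block of a neural network a learning rate inversely proportional to the squared norm of its gradient, so that all blocks contribute equally to the loss decay. We ask whether this layerwise Polyak step-size minimizes the loss when it is applied at every step. We answer for all consistent least-squares problems with scalar blocks, and for the loss $\frac12\|w\|^2$ with blocks of any size. The outcome depends on one integer $n$: the rank in the first case, and the number of blocks in the second. From almost every initialization, the loss converges if $n=1$, is recurrent and unbounded if $n=2$, and grows exponentially if $n\ge3$, however small the master learning rate. The cause is an exact conservation law: each step preserves Lebesgue measure divided by the loss. We extend the non-convergence to smooth strongly convex losses and to nondegenerate zeros of analytic losses.

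## 1 Introduction

The feature speed formula of Chizat and Netrapalli (2024) turns requirements on the training dynamics into conditions on hyper-parameters. One requirement, *balanced contributions*, asks that $\eta_\ell\|\nabla_\ell\mathcal L\|^2$ be comparable across the blocks $w_1,\dots,w_L$. They verify it at initialization for several scalings. They also suggest enforcing it automatically with learning rates (LRs) $\eta_\ell\propto\|\nabla_\ell\mathcal L\|^{-2}$, and show that the whole trajectory is then invariant under block-wise rescaling.

This paper asks where that trajectory goes. For a loss with minimum value $0$, we study *balanced gradient descent*:

$$
w_\ell\leftarrow w_\ell-\eta_\ell\nabla_\ell\mathcal L,\qquad \eta_\ell=\frac{\gamma_\ell\,\mathcal L}{\|\nabla_\ell\mathcal L\|^2},\qquad \gamma_\ell>0,\quad \gamma:=\sum_{\ell=1}^L\gamma_\ell. \tag{1}
$$

Among LRs that depend only on the current loss and block gradient norms, these are the only ones invariant under rescaling of both the blocks and the loss. Block invariance forces the exponent $-2$ (their Appendix C), and loss invariance forces the factor $\mathcal L$. With one block and $\gamma=1$, (1) is Polyak's method. With several blocks, we find that it can behave like Brownian motion.

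**Contributions.**

- Section 3 proves that (1) preserves the measure $\mathrm dx/\mathcal L$ on residuals, for any design matrix with scalar blocks (Thm. 3.1). From an isotropic residual in dimension $n\ge3$, the loss has been halved at a given time with probability at most $2^{1-n/2}$.
- Section 4 establishes convergence, recurrence and exponential divergence for $n=1$, $n=2$ and $n\ge3$ respectively (Thm. 4.1). In particular, with three or more layers of any size, (1) diverges on $\frac12\|w\|^2$ for every $\gamma\in(0,1]$.
- Section 5 shows that non-convergence persists for non-quadratic losses (Thm. 5.1).

**Related work.** Polyak's step-size converges at near-optimal rates on convex problems (Polyak, 1987; Hazan and Kakade, 2019). Scale invariant variants based on accumulated gradients appear in Abdukhakimov et al. (2023). Two negative results are close to ours. Orabona and D'Orazio (2025) exhibit cycles, and almost sure non-convergence in one dimension, when the optimal value is underestimated. Proposition D.2 of arXiv:2612.46709 shows that a Polyak step on randomly selected coordinates has no uniform one-step mean-square bound. Here the optimal value is known, all blocks move together, and we determine the long-time behavior.

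The map $x\mapsto x-1/x$ preserves Lebesgue measure (Boole, 1857) and is ergodic (Adler and Weiss, 1973). Aomoto and Forrester (2000) extended Boole's identity to hyperplane arrangements. Their map is (1) without the factor $\mathcal L$, and the first identity of Lemma 3.3 is theirs. Our proof of that lemma uses the orthogonality of Bethe vectors, an idea developed for arrangements by Varchenko (2006). The same critical points arise in squared linear models (Friedman et al., 2025). The proof of divergence adapts the transfer operator method of Lasota and Yorke (1973) and the regularity argument of Livšic (1972).

**Notations.** Norms are Euclidean, and $\mathcal L_t$ is the loss after $t$ steps. The unit sphere $\mathbb S\subset\mathbb R^n$ carries its geodesic distance and uniform probability $\sigma$. We write $\hat x=x/\|x\|$, and $\hat T$ for the map on directions induced by a homogeneous map $T$. The *chambers* of a family $(a_i)$ are the connected components of the complement of $\bigcup_i a_i^\perp$. Constants $K,c>0$ may change between lines.

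## 2 Balanced gradient descent and its backward-feature angle

Let $\mathcal L=\frac12\|x\|^2$, with residual $x=\sum_\ell A_\ell w_\ell-y^\star$. The backward-feature angle (BFA) $\theta$ at the output is the angle between the update $\delta x$ and $-x$. The feature speed formula reads $\|\delta x\|\|x\|\cos\theta=\gamma\mathcal L$, so

$$
\frac{\mathcal L_{t+1}}{\mathcal L_t}=1-\gamma+\frac{\gamma^2}{4\cos^2\theta_t}. \tag{2}
$$

If every $A_\ell A_\ell^\top$ is invertible with condition number at most $\chi$, the Kantorovich and triangle inequalities give $\cos\theta\ge2\sqrt\chi/(1+\chi)$. The loss then decays geometrically for small $\gamma$. The question is therefore what happens when a block cannot fit the data alone. We consider two models.

- **(M1)** The blocks are scalars and $x=\sum_\ell w_\ell a_\ell-y^\star$, where the nonzero vectors $a_\ell$ span $\mathbb R^n$. This includes linearized networks with one LR per parameter.
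- **(M2)** The blocks have arbitrary sizes and $\mathcal L=\frac12\sum_\ell\|w_\ell\|^2$. We set $n=L$.

In (M2) each block stays on its initial line, so the dynamics reduce to (M1) with orthonormal $a_\ell$. By scale invariance we assume $\|a_\ell\|=1$. With $s_\ell=\gamma_\ell/2$ and $s_0=1-\gamma/2$, one step maps the residual to

$$
Tx=x-\|x\|^2\sum_{\ell=1}^L\frac{s_\ell a_\ell}{\langle a_\ell,x\rangle}. \tag{3}
$$

A theorem of Pillai and Meng gives a first indication of trouble.

**Proposition 2.1.** *In (M1), if $\hat x$ is uniform, then $\cos\theta$ has the law of $|U_1|$, where $U$ is uniform on $\mathbb S$.*

*Proof.* Take $x$ standard Gaussian. Pillai and Meng (2016, Thm. 2.2) prove that $\|\sum_\ell c_\ell a_\ell/\langle a_\ell,x\rangle\|^{-2}\sim\chi_1^2$ for any probability vector $c$. With $c_\ell=\gamma_\ell/\gamma$, this says that $\|x\|^2\cos^2\theta$ has the law of $\|x\|^2\hat x_1^2$. Since $\|x\|$ is independent of $\hat x$, the bounded variables $\cos^2\theta$ and $\hat x_1^2$ have the same moments. ∎

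So the BFA is exactly that of a uniformly random descent direction, whatever the data.

## 3 The conservation law

**Theorem 3.1 (Conservation law).** *Let $n\ge2$ and $\gamma<2$. For every measurable $\psi\ge0$,*

$$
\int\psi(Tx)\frac{\mathrm dx}{\|x\|^2}=\int\psi(x)\frac{\mathrm dx}{\|x\|^2},\qquad \int\psi(Tx)\,\mathrm dx=\frac1{s_0}\int\psi(x)\,\mathrm dx. \tag{4}
$$

**Corollary 3.2.** *Let $n\ge3$ and let $\hat x_0$ be uniform. For any prescribed schedule $\gamma_\ell(t)>0$ with $\sum_\ell\gamma_\ell(t)<2$,*

$$
\mathbf E\big[(\mathcal L_0/\mathcal L_t)^{n/2-1}\big]=1\qquad\text{for all }t.
$$

*Hence $\mathbf P(\mathcal L_t\le\varepsilon\mathcal L_0)\le\varepsilon^{n/2-1}$, and almost surely $\mathcal L_t\not\to0$.*

*Proof.* The unit ball has finite mass for $\mathrm dx/\|x\|^2$, and its preimage under $t$ steps has the same mass. By homogeneity and polar coordinates, the ratio of these masses is the stated expectation. Markov's inequality and Fatou's lemma give the rest. ∎

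The conserved quantity is the Newtonian potential $\|x\|^{2-n}$ of the residual. The theorem rests on the following summation rule.

**Lemma 3.3.** *Let $a_0,\dots,a_L$ be unit vectors, $s_0,\dots,s_L>0$ and $v\in\mathbb R^n$. The equation*

$$
u=v+\sum_{i=0}^Lz_ia_i,\qquad z_i=\frac{s_i}{\langle a_i,u\rangle}, \tag{5}
$$

*has exactly one solution in each chamber of $(a_0,\dots,a_L)$. Give it the weight $\varpi=1/\det H$, where $H=I+\sum_iz_i^2a_ia_i^\top/s_i$. Summing over solutions,*

$$
\sum\varpi=1,\qquad \sum\varpi\,(u-v)(u-v)^\top=\sum_is_ia_ia_i^\top.
$$

*If $a_0$ is parallel to no other $a_i$, then also $\sum\varpi z_0^2=s_0$.*

*Proof.* Solutions are the critical points of $\frac12\|u-v\|^2-\sum_is_i\log|\langle a_i,u\rangle|$. On each chamber this function is strictly convex and tends to infinity at the boundary and at infinity. This proves the first claim.

Let $\Gamma$ be the Gram matrix of the $a_i$ plus $\varepsilon I$, and consider the system

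$$
s_i/z_i=\langle a_i,v\rangle+(\Gamma z)_i,\qquad 0\le i\le L.
$$

For $\varepsilon=0$ it is equivalent to (5). For $\varepsilon>0$, the same convexity argument in the variable $z$ gives one solution in each of the $2^{L+1}$ orthants. Define

$$
\Delta(z,z')=\det\big(I+\operatorname{diag}(z_iz_i'/s_i)\Gamma\big)=\sum_{S\subset\{0,\dots,L\}}\det\Gamma_S\prod_{i\in S}\frac{z_iz_i'}{s_i},
$$

where $\Gamma_S$ is a principal submatrix. For distinct solutions $z,z'$, subtracting their equations shows that $z-z'$ lies in the kernel of the displayed matrix. Thus $\Delta(z,z')=0$, and the square matrix

$$
O_{z,S}=\Big(\frac{\det\Gamma_S}{\Delta(z,z)}\Big)^{1/2}\prod_{i\in S}\frac{z_i}{\sqrt{s_i}}
$$

has orthonormal rows. Its columns are therefore orthonormal, which gives

$$
\sum_z\frac1{\Delta(z,z)}=1,\qquad\sum_z\frac{z_iz_j}{\Delta(z,z)}=\frac{s_i\mathbf 1_{i=j}}{1+\varepsilon}.
$$

Now let $\varepsilon\to0$ along a sequence on which every coordinate of every solution converges in $[-\infty,\infty]$. The vector $\xi=\sum_iz_ia_i$ stays bounded, because $\sum_is_i\ge\langle v,\xi\rangle+\|\xi\|^2$.

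A finite limit solves the system at $\varepsilon=0$, where $\Delta(z,z)=\det H$. Each solution at $\varepsilon=0$ arises exactly once, by the implicit function theorem and $\Gamma+\operatorname{diag}(s_i/z_i^2)\succ0$.

If the limit is not finite, then at least two coordinates diverge, since $\xi$ is bounded. Choose such a coordinate $j\ne0$. The expansion of $\Delta$ gives

$$
\Delta(z,z)\ge\frac{z_j^2}{s_j},\qquad\Delta(z,z)\ge(1-\langle a_0,a_j\rangle^2)\frac{z_0^2z_j^2}{s_0s_j}.
$$

Hence $1/\Delta$ and $\xi\xi^\top/\Delta$ tend to zero, and so does $z_0^2/\Delta$ under the last hypothesis. The three identities follow. ∎

*Proof of Thm. 3.1.* Fix $y\ne0$, and apply the lemma with $a_0=\hat y$ and $v=0$. As $\sum_{i\ge0}s_i=1$, the solutions are unit vectors. They come in pairs $\pm u$.

Suppose $T(ru)=y$ with $r>0$ and $\|u\|=1$. Taking the inner product with $u$ gives $r=\langle y,u\rangle/s_0$, and the equation becomes (5). So preimages of $y$ correspond to solutions with $\langle y,u\rangle>0$, and for these $Tu=z_0a_0$.

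Write $Tu=s_0u+p$ with $p\perp u$. Let $N$ be the compression of $\sum_{\ell\ge1}z_\ell^2a_\ell a_\ell^\top/s_\ell$ to $u^\perp$. Differentiating (3) gives, in the decomposition $\mathbb Ru\oplus u^\perp$,

$$
DT=\begin{pmatrix}s_0&-p^\top\\p&I+N\end{pmatrix},\qquad J:=\det DT=s_0\det Q,\qquad Q:=I+N+\frac{pp^\top}{s_0}. \tag{6}
$$

On the other hand, $Hu=2u$ and $H$ restricts to $Q$ on $u^\perp$. Therefore

$$
\frac1{J(x)}=\frac{2\varpi}{s_0},\qquad q(x):=\frac{\|Tx\|^2}{\|x\|^2J(x)}=\frac{2\varpi z_0^2}{s_0}. \tag{7}
$$

If $y$ is parallel to no $a_\ell$, the lemma yields $\sum_{Tx=y}q(x)=1$ and $\sum_{Tx=y}1/J(x)=1/s_0$. A change of variables proves (4). ∎

Since $J>0$, preimages of null sets are null. Almost every trajectory thus avoids the hyperplanes where (1) is undefined.

Dropping the factor $\mathcal L$ from (1) does not help. The step is then the map $u\mapsto v$ of (5), which preserves Lebesgue measure by the Aomoto–Forrester identity $\sum\varpi=1$. A bounded initial density can never concentrate, under any prescribed schedule.

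## 4 Convergence, recurrence and divergence

**Theorem 4.1 (Trichotomy).** *In (M1) and (M2), the following hold for almost every initialization.*

1. *If $n=1$ and $\gamma<2$, then $\mathcal L_t=(1-\gamma/2)^{2t}\mathcal L_0$.*
2. *If $n=2$ and $\gamma<2$, then $t^{-1}\log\mathcal L_t\to0$. The sequence $(\mathcal L_t)$ is unbounded and has $\mathcal L_0$ as a limit point.*
3. *If $n\ge3$ and $\gamma\le1$, then $\liminf t^{-1}\log\mathcal L_t\ge c>0$, with $c$ independent of the initialization.*

The bound $\gamma<2$ in part 2 is sharp. In (M2) with $L=2$ and $\gamma_1=\gamma_2=1$, each step multiplies $\|x\|$ by $|\cot2\phi|$, where $\phi$ is the initial polar angle.

### 4.1 Dimensions one and two

*Proof of parts 1 and 2.* For $n=1$, $Tx=s_0x$. For $n=2$, identify $\mathbb R^2$ with $\mathbb C$ and set

$$
k(z)=s_0+\sum_\ell s_\ell\frac{a_\ell^2-z}{a_\ell^2+z}.
$$

For $|u|=1$, (3) reads $Tu=u\,\overline{k(u^2)}$. We have $\operatorname{Re}k>s_0$ in the unit disc, with equality on the circle away from the poles. So $z=u^2$ evolves by $\Phi(z)=z(2s_0-k(z))/k(z)$, a finite Blaschke product with $|\Phi(z)|<|z|$ in the punctured disc.

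The map $\Phi$ preserves the uniform measure, because $\int\Phi^j=\Phi(0)^j=0$ for $j\ge1$. It is mixing, because its iterates tend to zero locally uniformly, and hence so does each Taylor coefficient of their positive powers.

Having positive real part, $k$ is an outer function. Thus $\log|k|$ is integrable on the circle, with mean $\log k(0)=0$. Its Birkhoff sums are $S_t=\log(\|x_t\|/\|x_0\|)$, so $S_t/t\to0$. Atkinson's theorem (1976) states that centered integrable Birkhoff sums over an ergodic probability-preserving map satisfy $\liminf|S_t|=0$ almost surely. This is recurrence.

Finally, let $E=\{x:\sup_{t\ge0}\|T^tx\|\le1\}$. Then $E\subset T^{-1}E$, and the difference is null by recurrence. By (4), $|E|=|E|/s_0$, so $|E|=0$. Homogeneity gives unboundedness. ∎

### 4.2 Dimension three and higher

Assume $n\ge3$ and $\gamma\le1$. By the proof of Thm. 3.1, $T$ maps each chamber $C$ of $(a_1,\dots,a_L)$ diffeomorphically onto

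$$
\Omega_C=\{y:\langle y,u\rangle>0\text{ for some }u\in C\}.
$$

Let $G_C$ be the inverse, extended by zero outside $\Omega_C$. Put $r_C=\|G_C\|$ and $q_C=q\circ G_C$. Sums over $C$ include only chambers with $y\in\Omega_C$. For $y\in\mathbb S$, let $\operatorname{ax}(y)$ be the distance to $\{\pm a_\ell\}$. Thus $\sum_Cq_C(y)=1$ whenever $\operatorname{ax}(y)>0$. The next estimates are proved in Appendix A.

**Lemma 4.2 (Inverse branches).** *There are $\lambda\in[s_0,1)$ and $\delta\in(0,1/4]$ with the following properties.*

- *(a) $G_C$ is $2$-Lipschitz on $\mathbb R^n$, and $\|\nabla\log q_C\|\le K/r_C$ on $\Omega_C$.*
- *(b) On $\mathbb S\cap\Omega_C$, $q_C\le s_0$ and $q_C\operatorname{ax}^2\le Kr_C^2$.*
- *(c) For $y\in\mathbb S\cap\Omega_C$, the closed cap of center $y$ and radius $\delta r_C(y)$ lies in $\Omega_C$. On it, $\log r_C$ and $\log q_C$ are $K/r_C(y)$-Lipschitz, and the singular values of $D\hat G_C$ lie in $[q_C(y)/\lambda,\ \lambda/r_C(y)]$.*

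*Proof of Thm. 4.1, part 3.* By Markov's inequality and Borel–Cantelli, it suffices to show

$$
\int\|T^tu\|^{-1/2}\,\mathrm d\sigma(u)\le Ke^{-ct}. \tag{8}
$$

We show that failure of (8) produces a nonzero invariant function, and then rule out that function. Set $\beta=n-\frac52$ and define, on $L^1(\sigma)$,

$$
\mathcal P\psi=\sum_Cq_Cr_C^{2-n}\,\psi\circ\hat G_C,\qquad R\psi=\sum_Cq_Cr_C^{-\beta}\,\psi\circ\hat G_C.
$$

The Jacobian of $\hat T$ is $J/\|Tu\|^n$, so that of $\hat G_C$ is $q_Cr_C^{2-n}$. Hence $\mathcal P$ preserves integrals, $R$ is bounded on $L^1$, and the left side of (8) equals $\int R^t1$. With $\tau=(n-2)/\beta>1$, Jensen's inequality gives

$$
(R\psi)^\tau\le\mathcal P(\psi^\tau)\qquad(\psi\ge0). \tag{9}
$$

In particular, $\|R^t1\|_{L^\tau}\le1$.

**Step 1: a Lasota–Yorke inequality.** Call $g\ge0$ a *gradient* of $\psi$ if, for $y,y'$ outside a null set,

$$
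|\psi(y)-\psi(y')|\le\operatorname{dist}(y,y')^{1/2}\,(g(y)+g(y')).
$$

Let $[\psi]$ be the infimum of $\int g$ over gradients. The norm $\|\psi\|_{L^1}+[\psi]$ defines a Banach space $\mathcal B$ (Hajłasz, 1996). It embeds compactly in $L^1$: averaging over caps of radius $\varepsilon$ is compact on $L^1$, and moves $\psi$ by at most $2\varepsilon^{1/2}[\psi]$.

Fix a small $\delta_1\le\delta$, a chamber $C$, and points $y,y'$ at distance $\varepsilon$. Write $q,r,u$ for $q_C(y),r_C(y),\hat G_Cy$, and use primes for $y'$.

If $\varepsilon>\delta_1\max(r,r')$, bound the two terms separately, using

$$
qr^{-\beta}|\psi(u)|\le(\varepsilon/\delta_1)^{1/2}\,qr^{2-n}|\psi(u)|.
$$

Otherwise assume $r\ge r'$. By Lemma 4.2(c), $\operatorname{dist}(u,u')\le\lambda\varepsilon/r$, and $|\log(q/q')|+|\log(r/r')|\le K\varepsilon/r$. Since $\varepsilon/r\le(\varepsilon/r')^{1/2}$, the two terms differ by at most

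$$
\varepsilon^{1/2}\Big[\lambda^{1/2}e^{K\delta_1}\big(qr^{2-n}g(u)+q'r'^{\,2-n}g(u')\big)+Kq'r'^{\,2-n}|\psi(u')|\Big].
$$

Choose $\delta_1$ so that $\lambda'=\lambda^{1/2}e^{K\delta_1}<1$. Summing over $C$ shows that $\lambda'\mathcal Pg+K\mathcal P|\psi|$ is a gradient of $R\psi$. Therefore

$$
[R\psi]\le\lambda'[\psi]+K\|\psi\|_{L^1}.
$$

**Step 2: reduction to an invariant function.** By Hennion's theorem (1993), this inequality, boundedness on $L^1$ and the compact embedding imply that $R$ has essential spectral radius at most $\lambda'$ on $\mathcal B$. As $R^t1$ is bounded in $L^1$, it follows that

$$
R^t1=\sum_j\zeta_j^th_j+O(e^{-ct})\quad\text{in }\mathcal B,
$$

with finitely many distinct $\zeta_j$ of modulus one. Let $h\in\mathcal B$ be the Cesàro limit of $R^t1$. Then $h\ge0$, $Rh=h$, and $h\in L^\tau$. Averaging $\bar\zeta_j^{\,t}R^t1$ gives $|h_j|\le h$. So it suffices to prove $h=0$.

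For $\psi=h$, both sides of (9) have the same integral. Equality in Jensen's inequality gives

$$
h(y)=r_C(y)^{-\beta}h(\hat G_Cy)\quad\text{for a.e. }y\in\mathbb S\cap\Omega_C. \tag{10}
$$

Thus $\|x\|^{-\beta}h(\hat x)$ is $T$-invariant. If $h$ is essentially bounded, the set where this function exceeds $1$ is invariant and has finite volume. It is then null by the second identity of (4), and $h=0$.

It remains to prove that the closed set

$$
Z=\{z\in\mathbb S:h\text{ is essentially unbounded on every neighborhood of }z\}
$$

is empty. Suppose it is not. By (10), $\hat G_C(Z\cap\Omega_C)\subset Z$.

**Step 3: $Z$ is thin.** We claim that

$$
\int\operatorname{dist}(y,Z)^{2-n}\,\mathrm d\sigma(y)<\infty. \tag{11}
$$

Run the dynamics backward as a Markov chain: $X_0=y$, and $X_{t+1}=G_CX_t$ with probability $q_C(X_t)$. This is well defined for all but countably many $y\in\mathbb S$. Fix $\kappa\in(\lambda,1)$ and let $m=\inf_t\kappa^{-t}\|X_t\|\le1$. Since $\mathbf E_y\|X_t\|^{2-n}=\mathcal P^t1(y)$,

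$$
\int\mathbf E_y[m^{2-n}]\,\mathrm d\sigma(y)\le\sum_t\kappa^{t(n-2)}<\infty.
$$

Hence (11) follows if $p_0:=\mathbf P_y(m\ge\varepsilon)>0$ implies $\operatorname{dist}(y,Z)\ge\delta\kappa\varepsilon$.

Call a sequence of $t$ chambers *good* if its path from $y$ satisfies $\|X_k\|\ge\varepsilon\kappa^k$ for $k\le t$. Good sequences have total probability at least $p_0$. Follow one from a point $y'$ within distance $\delta\kappa\varepsilon$ of $y$. By induction and Lemma 4.2(c), the resulting path $X'$ is defined and

$$
\operatorname{dist}(\hat X_k,\hat X_k')\le\frac{\delta\kappa\varepsilon\lambda^k}{\|X_k\|}.
$$

Indeed, for $k<t$ the right side is at most $\delta(\lambda/\kappa)^k\|X_{k+1}\|/\|X_k\|$, so the lemma applies at the next step. As $\sum_k(\lambda/\kappa)^k<\infty$, it also shows that the norms and probabilities of the two paths agree up to a bounded factor.

Take two such points $y',y''$ and an integrable gradient $g$ of $h$. Outside a null set, iterating (10) gives

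$$
h(y')\le Kh(y'')+K\lambda^{t/2}\big(\|X_t'\|^{2-n}g(\hat X_t')+\|X_t''\|^{2-n}g(\hat X_t'')\big).
$$

Averaging over good sequences yields

$$
h(y')\le Kh(y'')+Kp_0^{-1}\lambda^{t/2}\big(\mathcal P^tg(y')+\mathcal P^tg(y'')\big).
$$

The last term tends to zero almost everywhere, because $\sum_t\lambda^{t/2}\mathcal P^tg$ is integrable. So $h$ is essentially bounded on the cap, which proves (11).

**Step 4: $Z$ is empty.** For $\varepsilon\le1$, let $\Pi(\varepsilon)$ be the supremum of $\sum_i\rho_i$ over finite families of disjoint open caps with centers $z_i\in Z$ and radii $\rho_i\le\varepsilon$. Each cap contributes at least $c\rho_i$ to (11), so $\Pi(\varepsilon)<\infty$.

Take such a family and a large constant $M$. On a cap with $\operatorname{ax}(z_i)\le M\rho_i$, we have $\operatorname{ax}\le(M+1)\rho_i$. The radii of these caps therefore sum to at most

$$
K_M\int_{\operatorname{ax}\le(M+1)\varepsilon}\operatorname{ax}^{2-n}\,\mathrm d\sigma\le K_M'\varepsilon.
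$$

For each remaining cap, keep the chambers with $\delta r_C(z_i)\ge\rho_i$. By Lemma 4.2(b), the discarded weights $q_C(z_i)$ sum to at most $K/M^2$. Fix $M$ so that the kept weights sum to at least $\lambda^{1/2}$.

By Lemma 4.2(c), the image of the cap under a kept branch contains the cap with center $\hat G_Cz_i\in Z$ and radius $q_C(z_i)\rho_i/\lambda\le\varepsilon$. These new caps are disjoint, since the branches are injective and have disjoint ranges. Thus

$$
\Pi(\varepsilon)\ge\lambda^{-1/2}\big(\Pi(\varepsilon)-K_M'\varepsilon\big).
$$

This gives $\Pi(\varepsilon)\le K\varepsilon$ for all $\varepsilon\le1$, so $Z$ is finite.

But every direction has at least two preimages under $\hat T$. There are at least two pairs $\pm C$ of chambers, and each pair supplies one. Since $Z$ contains all preimages of its points, $|Z|\ge2|Z|$. This contradiction proves (8). ∎

## 5 Beyond quadratic losses

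**Theorem 5.1.** *Run (1) with $L\ge3$ scalar blocks and $\gamma\le1$. Suppose $\mathcal L:\mathbb R^L\to\mathbb R_+$ is either real-analytic, or $C^3$ with everywhere positive definite Hessian. If $\mathcal L(w^\star)=0$ and $\nabla^2\mathcal L(w^\star)\succ0$, then the initializations that converge to $w^\star$ form a null set.*

This applies, for example, to a tanh network at an interpolating point where the Jacobian has full column rank. The proof, in Appendix A, perturbs the invariant density $\|x\|^{-2}$ by a term that absorbs the nonlinear error.

## 6 Conclusion

Balancing the contributions at every step guarantees a loss decrease to first order. In the models above, rare steps with a nearly right BFA cancel this decrease exactly in dimension two and outweigh it in higher dimension.

The scalings of Chizat and Netrapalli that are fixed at initialization are unaffected, and they suggest a remedy. One can set the ratios $\eta_\ell/\eta_{\ell'}$ from the initial gradients and adapt only a common Polyak factor. This is still invariant under block-wise rescaling, and it is ordinary Polyak descent in rescaled coordinates.

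Three cases remain open: exponential divergence for $1<\gamma<2$, where we prove only non-convergence; general blocks of intermediate rank; and nonlinear losses with a manifold of minimizers.

## A Deferred proofs

*Proof of Lemma 4.2.* We use the notation of (6), and $s_0\ge1/2$.

**(a)** The symmetric part of $DT$ is at least $I/2$, so $\|DG_C\|\le2$ on $\Omega_C$. If $y\in\Omega_C$, $y'\notin\Omega_C$ and $u=\hat G_Cy$, then $r_C(y)=\langle y,u\rangle/s_0\le2\langle y-y',u\rangle$. Together these give the Lipschitz bound.

Let $A$ have columns $a_\ell$, and set

$$
\varsigma=(\sqrt{s_\ell})_{\ell\ge1},\qquad\Lambda=\operatorname{diag}\big(\sqrt{s_\ell}/\langle a_\ell,u\rangle\big),\qquad F=I-2\varsigma\varsigma^\top\succeq0.
$$

Then $DT=I+A\Lambda(\Lambda A^\top-2\varsigma u^\top)$ and $\Lambda A^\top u=\varsigma$. Sylvester's identity gives

$$
J=\det W,\qquad W=F+\Lambda A^\top A\Lambda\succeq I-\varsigma\varsigma^\top\succeq I/2. \tag{12}
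$$

Vary $y$, and put $x=G_Cy$ and $D=\operatorname{diag}(\mathrm d\log|\langle a_\ell,u\rangle|)$. We have $\mathrm d\log J=-2\operatorname{tr}(D(I-FW^{-1}))$. Moreover, by (6),

$$
\sum_\ell s_\ell D_{\ell\ell}^2=\mathrm du^\top N\,\mathrm du\le\frac{\langle\mathrm dx,\mathrm dy\rangle}{\|x\|^2}\le\frac{2\|\mathrm dy\|^2}{\|x\|^2}.
$$

So $\|\nabla_y\log J\|\le K/r_C$. The gradients of $\log\|x\|$ and $\log\|y\|$ have norm at most $2/r_C$, which proves (a).

**(b)** Cauchy–Schwarz gives $pp^\top\preceq(1-s_0)N$. Since $s_0\ge1/2$, it follows that

$$
Q\succeq E:=I+pp^\top/s_0^2.
$$

Hence $J\ge s_0\det E=\|Tu\|^2/s_0$, that is, $q\le s_0$.

By (7) and the two-index term in the expansion of $\Delta$, we have $q_C(y)(1-\langle y,a_\ell\rangle^2)\le2s_\ell/z_\ell^2$ for every $\ell\ge1$. Choose $\ell$ maximizing $|z_\ell|$. As $|z_\ell|\ge s_\ell$, we get $1/r_C(y)=\|Tu\|\le K|z_\ell|$. This proves (b).

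**(c)** For $v\perp u$, (6) gives $DT\,v=Qv-\langle p,v\rangle Tu/s_0$. Projecting orthogonally to $Tu$,

$$
\|Tu\|^2\|D\hat T\,v\|^2=v^\top QE^{-1}Qv\ge v^\top Qv\ge\lambda_0^{-2}\|v\|^2,
$$

where $\lambda_0^{-2}=1+\lambda_{\min}(\sum_\ell s_\ell a_\ell a_\ell^\top)>1$.

The $n-1\ge2$ singular values of $\|Tu\|D\hat T$ are thus at least $1/\lambda_0$. Their product is $J/\|Tu\|=\|Tu\|/q$, so the largest is at most $\lambda_0\|Tu\|/q$. Inverting, the singular values of $D\hat G_C$ lie pointwise in $[q_C/\lambda_0,\lambda_0/r_C]$. Choose $\lambda\in(\max(\lambda_0,s_0),1)$. Part (a) then gives (c) for small $\delta$. ∎

*Proof of Thm. 5.1.* Translate and rescale the coordinates so that $w^\star=0$ and $\nabla^2\mathcal L(0)=A^\top A$, with $A$ invertible and with unit columns. Let $T$ be the associated map (3), with $n=L$, and let $\tilde T$ be the step (1).

For a unit vector $y$, equation (7), Jensen's inequality and Lemma 3.3 give

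$$
\sum_Cq_Cr_C=\sum\frac{\varpi}{|\langle y,u\rangle|}\ge\Big(s_0+\sum_\ell s_\ell\langle a_\ell,y\rangle^2\Big)^{-1/2}\ge1+c. \tag{13}
$$

The last bound is uniform because the $a_\ell$ are not all parallel.

**Comparison with the quadratic step.** For small $w\ne0$, set

$$
x=A^{-\top}\nabla\mathcal L(w),\qquad\vartheta=2\mathcal L(w)/\|x\|^2,\qquad\bar x=\vartheta x,\qquad e(w)=Aw-\bar x.
$$

Taylor's formula gives $\vartheta=1+O(\|w\|)$ and $\nabla\vartheta=O(1)$. Hence $e=O(\|w\|^2)$ and $De=O(\|w\|)$. Direct substitution gives $A\tilde Tw=T\bar x+e(w)$.

Conjugating $D\tilde T$ by $\operatorname{diag}(\partial_\ell\mathcal L/\sqrt{s_\ell})$ yields

$$
\det D\tilde T(w)=\det\big(F+\vartheta\Lambda\nabla^2\mathcal L(w)\Lambda\big), \tag{14}
$$

with $\Lambda$ evaluated at $\hat x$. Since $F\succeq0$, monotonicity of the determinant and (12) show that this equals $J(\bar x)(1+O(\|w\|))$.

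Let $V=\{\|Aw\|<\rho\}$ with $\rho$ small. Fix $w'\in V$ such that $y=Aw'$ is parallel to no $a_\ell$. A preimage $w\in V$ with $\bar x\in C$ satisfies

$$
Aw=e(w)+G_C(y-e(w)).
$$

The right side is $O(\rho)$-Lipschitz in $w$, so there is at most one such preimage per chamber. By Lemma 4.2(a), the ratios $\|Aw\|/r_C(y)$, $q(\bar x)/q_C(y)$ and $\|T\bar x\|/\|y\|$ are all $1+O(r_C(y))$.

**A superinvariant measure.** Put $\varrho(w)=(1-M\|Aw\|)/\|Aw\|^2$, with $2M\rho<1$. The estimates above give

$$
\frac{\|y\|^2\varrho(w)}{\det D\tilde T(w)}\le q_C(y)\big(1-M'r_C(y)\big),\qquad M'=M(1-K\rho)-K,
$$

where $K$ is independent of $M$ and $\rho$. The right side is nonnegative for every chamber. Choose $M$ large, then $\rho$ small, so that $M'(1+c)\ge M$. Summing over $C$ and using (13),

$$
\sum_{w\in V,\ \tilde Tw=w'}\frac{\varrho(w)}{\det D\tilde T(w)}\le\varrho(w').
$$

The measure $\nu=\varrho\,\mathrm dw$ on $V$ is finite because $L\ge3$. It satisfies $\nu(V\cap\tilde T^{-1}U)\le\nu(U)$ for measurable $U\subset V$. By iteration and Fatou's lemma, the points whose orbits stay in $V$ and converge to $0$ have mass at most $\nu(U)$, for every neighborhood $U\subset V$ of $0$. They therefore form a null set.

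**Globalization.** The set where some $\partial_\ell\mathcal L$ vanishes is null under either hypothesis. Outside it, (14) is positive in the convex case. In the analytic case, (14) is a quotient of analytic functions that is nonzero near $0$, hence nonzero almost everywhere. So preimages of null sets under $\tilde T$ are null. Every orbit converging to $0$ eventually enters the null set found above, which completes the proof. ∎
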